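# Exact Local Minimizers of Clustering Problems with $L_1$-norm in Quasi-Polynomial Time for a Fixed Number of Clusters

Claude

*Autonomous unpublished manuscript*

*The clustering problem with the $L_1$-norm is studied for $m$ unweighted points in $\mathbb R^n$ and $k$ centers. A coordinate descent algorithm is designed which stops at an exact local minimizer after $(mnk)^{O(k^2\log m)}$ iterations, for any real data and any starting point. For fixed $k$ this bound is quasi-polynomial in $m$ and $n$. A second algorithm needs $(mnk)^{O(\sqrt{nk})}$ arithmetic operations. Both algorithms return a point that is no worse than the starting point. When $k$ is part of the input, finding such a local minimizer is shown to be PLS-complete in every fixed dimension $n\ge3$, with repeated data points allowed.*

***Keywords**: Cluster analysis, Nonsmooth optimization, Local minimizers, Coordinate descent, Complexity of local search.*

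## 1. Introduction

Center-based clustering represents a data set by $k$ centers, chosen to minimize the total distance from the points to their nearest centers. With the $L_1$-norm, the objective is a piecewise affine difference of convex (DC) function. Its global minimization is NP-hard already for $k=2$ [5], so one asks what local methods can guarantee, and at what cost.

The $k$-medians algorithm terminates finitely [3, 13], but ties can stop it at a point that is not a local minimizer. Bagirov and Taheri [2] proposed a DC algorithm with partial smoothing. Their main result [2, Propositions 9 and 10] states that, if a level set is bounded, its limit points are Clarke stationary. It covers both the clustering problem and an auxiliary problem used to add one center. No rate is given, and convergence to the stronger inf-stationary points is left open.

Stronger notions of stationarity have been treated elsewhere. Selim and Ismail [13] studied local optimality of $k$-means-type methods. Li, Metel and Takeda [8] corrected part of that analysis and obtained finite termination at local minimizers for Bregman divergences by reassigning tied points. The DC algorithms of Pang, Razaviyayn and Alvarado [11] have directionally stationary limit points. The perturbed algorithm of Feng and Yuan [6], which was applied to $k$-medians, has this property almost surely under assumptions that include bounded level sets. Liu et al. [9] certify local minimizers, also for the $L_1$-norm, by solving mixed-integer subproblems.

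To our knowledge, the available worst-case bounds that hold for general $n$ and $k$ and do not depend on the precision of the data come from enumeration. They are exponential in $nk$ or in $m$. On the negative side, PLS-completeness is known in unbounded dimension for discrete $k$-means neighborhoods: swapping a center [4] and transferring a point [10].

We replace asymptotic Clarke stationarity by exact local optimality with explicit complexity bounds. No assumption is made on level sets, ties or precision. The contributions, all for unweighted data, are:

(i) a deterministic algorithm that reaches a local minimizer, and hence an inf-stationary point, in $(mnk)^{O(k^2\log m)}$ iterations of cost $O(mnk\log m)$ each, and in $(mn)^{O(\log m)}$ iterations for the auxiliary problem (Proposition 3 and Corollary 1);

(ii) a deterministic algorithm that needs $(mnk)^{O(\sqrt{nk})}$ operations, compared with $m^{nk}$ candidates for enumeration (Proposition 4);

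(iii) a proof that, for unrestricted $k$, finding a local minimizer no worse than a given point is PLS-complete already in $\mathbb R^3$, with repeated points allowed (Proposition 6).

Section 2 formulates the problems. Section 3 proves the main estimate for coordinate steps. The algorithms are analyzed in Section 4, hardness is proved in Section 5, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the $L_1$-norm, and lengths, diameters and Lipschitz constants refer to it. We put $N=nk$ and write $x=(x^1,\dots,x^k)\in\mathbb R^N$. The unit vector of the coordinate $x^j_i$ is $e_{ji}$. An operation is an arithmetic operation or a comparison.

## 2. Local Minimizers of Clustering Problems

In this section, the two problems of [2] are put in a common form and a test for local optimality is given.

### 2.1. The Clustering and Auxiliary Clustering Problems

Let $A$ be a list of $m\ge2$ points of $\mathbb R^n$. Repetitions are allowed and are counted in $m$. Given numbers $r_a\in[0,\infty]$, $a\in A$, define

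$$d_a^0(x)=r_a,\qquad d_a^j(x)=\|x^j-a\|\quad(j=1,\dots,k),\qquad F_a(x)=\min_{0\le j\le k}d_a^j(x).$$

We consider the problem

$$\text{minimize } F(x)=\sum_{a\in A}F_a(x)\quad\text{subject to}\quad x\in\mathbb R^N. \tag{1}$$

If all $r_a=\infty$, this is *the clustering problem*. If $k=1$ and $r_a$ is the distance from $a$ to the centers found earlier, it is *the auxiliary clustering problem*. In both cases $F/m$ is the objective used in [2].

The function $F$ is $m$-Lipschitz. Different functions $d_a^j$ depend on different blocks of $x$, so their differences are 1-Lipschitz when finite. Hence

$$d_a^j(x)=F_a(x)\quad\Longrightarrow\quad d_a^j(y)\le F_a(y)+\|y-x\|\quad\text{for all }y. \tag{2}$$

Let $F=g-h$ be any DC decomposition. At a local minimizer $x$, the directional derivatives of $g$ dominate those of $h$, so $\partial h(x)\subseteq\partial g(x)$. Thus a local minimizer is inf-stationary, as well as Clarke stationary.

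### 2.2. A Sufficient Condition for Local Optimality

Let $G_i=\{a_i:a\in A\}$. *The grid* is

$$\mathcal G=\{x\in\mathbb R^N: x^j_i\in G_i\text{ for all }i,j\},\qquad |\mathcal G|\le m^N.$$

A *gap* is the difference between two consecutive elements of some $G_i$. An *elementary move* $x\to x'$ in $\mathcal G$ changes one coordinate to an adjacent value. It is *descending* if $F(x')\le F(x)-\|x'-x\|$. The *label* $\pi_x(a)$ is the least $j$ with $d_a^j(x)=F_a(x)$.

**Proposition 1.** (a) From any $x\in\mathbb R^N$, a point $x'\in\mathcal G$ with $F(x')\le F(x)$ can be computed in $O(mN)$ operations.

(b) A grid point with no descending elementary move is a local minimizer of problem (1).

**Proof.** For a labeling $\pi$, put $F_\pi=\sum_a d_a^{\pi(a)}$, so that $F_\pi\ge F$.

(a) Minimize $F_{\pi_x}$ by taking coordinatewise medians, chosen among the data values. Put any center with an empty cluster at a data point.

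(b) Near $x\in\mathcal G$, the function $F$ is the minimum of those $F_\pi$ for which $F_\pi(x)=F(x)$. If $x$ is not a local minimizer, it fails to minimize one such $F_\pi$. This function is convex and separable, so its derivative at $x$ in some direction $\pm e_{ji}$ is negative. The derivative is an integer, hence at most $-1$. Since it is negative, some element of $G_i$ lies in that direction. The function $F_\pi$ is affine along the corresponding elementary move $x\to x'$, and so $F(x')\le F_\pi(x')\le F(x)-\|x'-x\|$. ■

**Remark 1.** We avoid partial smoothing because it can create false stationary points. Take $A=\{(0,-1),(0,0),(1,10)\}$ and the auxiliary problem for the center $(0,0)$. Near $\bar y=(0,10)$ we have $F(y)=1+|y_1-1|+|y_2-10|$, so $\bar y$ is not Clarke stationary. The smoothed function of [2], multiplied by $m$, is separable there. Its first part is

$$\sqrt{(y_1-1)^2+\tau^2}+2\Big(\sqrt{y_1^2+\tau^2}-|y_1|\Big),$$

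which is Clarke stationary at $y_1=0$. Its second part has local minimizers tending to $10$ as $\tau\downarrow0$. Thus the inclusion in [2, Proposition 4] can fail. No result of [2] is used below.

## 3. Descent of Cluster Functions along Coordinates

Put

$$\kappa=k+1,\qquad c=\frac1{8\kappa},\qquad \eta=\frac1{20\kappa},$$

and for $x\in\mathcal G$ define

$$\gamma(x)=\max_{j,\,i,\ t\in\mathbb R}\ \big\{F(x)-F(x+te_{ji})-c|t|\big\}\ \ge 0. \tag{3}$$

The function $t\mapsto F(x+te_{ji})+c|t|$ is concave between consecutive elements of $G_i-x^j_i$ and increases outward beyond the extreme ones. Hence the maximum in (3) is attained with $x+te_{ji}\in\mathcal G$.

For a nonempty set $X\subseteq\mathcal G$, let

$$J_a(X)=\{\pi_x(a):x\in X\},\qquad U_j(X)=\{a\in A: j\in J_a(X),\ |J_a(X)|\ge2\}.$$

So $U_j(X)$ consists of the data points that belong to cluster $j$ at some, but not all, points of $X$. If $Y\subseteq X$, then $U_j(Y)\subseteq U_j(X)$. A nonempty subset $Y$ is called *rich* in $X$ if

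$$|U_j(Y)|\ge(1-\eta)|U_j(X)|,\qquad j=1,\dots,k.$$

On a rich set of small diameter, most data points that change cluster are nearly tied. A nearly tied point profits when a center approaches it and loses almost nothing when the center recedes. The next proposition shows that this surplus pays for the remaining points that change cluster.

**Proposition 2.** Let $Y$ and $Z$ be rich in $X$, each of diameter at most $\varepsilon$. Then, for all $y\in Y$ and $z\in Z$,

$$F(y)-F(z)\le 2N\gamma(y)+3Nm\varepsilon. \tag{4}$$

**Proof.** Put $\Delta=F(y)-F(z)-m\varepsilon$. We may assume that $\Delta>0$. Let $\lambda_{aj}=1/|J_a(Z)|$ for $j\in J_a(Z)$, and $\lambda_{aj}=0$ otherwise. If $j\in J_a(Z)$, then $d_a^j(z)\le F_a(z)+\varepsilon$ by (2), while $d_a^j(y)\ge F_a(y)$. Since $d_a^0$ is constant, averaging gives

$$\sum_{a\in A}\sum_{j=1}^k\lambda_{aj}\big(d_a^j(z)-d_a^j(y)\big)\le-\Delta.$$

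The left side splits into $N$ terms, one for each coordinate. Choose $j,i$ whose term is at most $-\Delta/N$, and set

$$\delta_a(t)=|y^j_i+t-a_i|-|y^j_i-a_i|,\qquad \psi(t)=\sum_{a\in A}\lambda_{aj}\delta_a(t).$$

The function $\psi$ is convex and piecewise affine, $\psi(0)=0$, and $\min\psi\le-\Delta/N$. Let $t^*$ be its minimizer closest to $0$. By symmetry we may take $t^*>0$. Convexity gives

$$\psi(t^*)\le-\frac{\Delta}{N},\qquad \psi(t^*/2)\le-\frac{\Delta}{2N}. \tag{5}$$

Let $M=|U_j(X)|$ and $S=U_j(Y)\cap U_j(Z)$. By richness, $|U_j(X)\setminus S|\le2\eta M$. For $t>0$ we bound $D_a=F_a(y+te_{ji})-F_a(y)$ in three cases.

- Let $a\notin U_j(X)$. Then either $a$ has label $j$ throughout $X$ and $\lambda_{aj}=1$, or it never has label $j$ and $\lambda_{aj}=0$. Keeping its label gives $D_a\le\lambda_{aj}\delta_a(t)$.
- Let $a\in U_j(X)\setminus S$. Keeping its label and using $|\delta_a(t)|\le t$ gives $D_a\le\lambda_{aj}\delta_a(t)+t$.
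- Let $a\in S$. Since $a\in U_j(Y)$, by (2) both $j$ and some other label are within $\varepsilon$ of optimal at $y$. Hence $D_a\le\min\{0,\delta_a(t)\}+\varepsilon$. Since $a\in U_j(Z)$, we have $1/\kappa\le\lambda_{aj}\le1-1/\kappa$. Therefore $D_a\le\lambda_{aj}\delta_a(t)-|\delta_a(t)|/\kappa+\varepsilon$.

Summing over $a$, we obtain

$$F(y+te_{ji})-F(y)\le\psi(t)+m\varepsilon-\frac1\kappa\sum_{a\in S}|\delta_a(t)|+2\eta Mt. \tag{6}$$

We claim that

$$\gamma(y)\ge\frac{\Delta}{2N}-m\varepsilon. \tag{7}$$

If $M=0$, all $\lambda_{aj}$ are $0$ or $1$, so the slopes of $\psi$ on $(0,t^*)$ are negative integers. Then $\psi(t^*)\le-t^*$, whence $\psi(t^*)+ct^*\le\psi(t^*)/2$. Now (7) follows from (5) and (6) with $t=t^*$.

Let $M\ge1$. For every $a$,

$$\frac{|\delta_a(t^*)|}{t^*}+\frac{|\delta_a(t^*/2)|}{t^*/2}\ge\frac12 .$$

Indeed, put $u=(a_i-y^j_i)/t^*$. If $u\le0$ or $u\ge1/2$, the second term equals $1$. Otherwise the sum is $|1-2u|+|1-4u|\ge1/2$.

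Consequently, some $t\in\{t^*/2,t^*\}$ satisfies $\sum_{a\in S}|\delta_a(t)|\ge|S|t/4$. Since $|S|\ge(1-2\eta)M\ge\frac{19}{20}M$, the last two terms of (6) add up to at most

$$-\Big(\frac{19}{80}-\frac1{10}\Big)\frac{Mt}{\kappa}\le-ct.$$

Together with (5), this proves (7).

Finally, (7) gives $F(y)-F(z)=\Delta+m\varepsilon\le2N\gamma(y)+(2N+1)m\varepsilon$, which implies (4). ■

## 4. Clustering Algorithms

We now design two algorithms for problem (1). All their iterates lie on the grid, so for rational input all numbers they use have polynomial length.

### 4.1. An Algorithm for Few Clusters

The first algorithm takes the best coordinate step, with a penalty on its length. Exact minimization of nonconvex one-dimensional subproblems has been used in DC programming by Yuan [15].

**Algorithm 1.** A greedy coordinate algorithm for problem (1).

1: (Initialization). Given $x^{\rm in}\in\mathbb R^N$, compute $x\in\mathcal G$ with $F(x)\le F(x^{\rm in})$ by Proposition 1(a).

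2: Find $j,i,t$ attaining the maximum in (3), with $x+te_{ji}\in\mathcal G$.

3: If $\gamma(x)=0$, stop. Otherwise set $x:=x+te_{ji}$ and go to Step 2.

The next proposition is our main result.

**Proposition 3.** For any data and any $x^{\rm in}$, Algorithm 1 stops at a local minimizer $x$ of problem (1) with $F(x)\le F(x^{\rm in})$. Each iteration takes $O(mnk\log m)$ operations, and the number of steps is less than

$$Q^{\,1+k+20k(k+1)\ln m},\qquad\text{where } Q=20(k+1)k^2n^3m^4. \tag{8}$$

**Proof.** A step of length $\ell$ lowers $F$ by more than $c\ell$. The grid is finite, so the algorithm stops. Since $c<1$, a point with $\gamma(x)=0$ has no descending elementary move, and Proposition 1(b) applies.

To perform Step 2, first find for each $a$ the two smallest of the numbers $d_a^j(x)$. This takes $O(mN)$ operations. Along a coordinate line each $F_a$ has at most three breakpoints, which can then be computed in constant time. Sorting them and sweeping the line takes $O(m\log m)$ operations per coordinate.

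It remains to prove (8). Call a set of consecutive iterates a *run*. Suppose the longest step of a run has length $\ell$. Each coordinate takes at most $m$ values on the run, and neighboring values differ by at most $\ell$. So the run has diameter at most $Nm\ell$. Its first point $y$ satisfies $\gamma(y)\le m\ell$, because the step from $y$ attains (3) and $F$ is $m$-Lipschitz.

Take any run $X$ and cut it, from its beginning, into pieces $Y_1,\dots,Y_q$ and a remainder. Each piece starts at the last point of the preceding piece, and is the shortest run from there that has at least one step and is rich in $X$. The remainder either has no steps or is not rich in $X$. We claim that

$$q<Q. \tag{9}$$

Fix $\ell$, and suppose that $q_\ell\ge1$ pieces have longest step exactly $\ell$. Let $y$ be the first point of the first of them, and $z$ the last point of the last. Proposition 2 with $\varepsilon=Nm\ell$ gives

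$$q_\ell\,c\ell<F(y)-F(z)\le2Nm\ell+3N^2m^2\ell\le5N^2m^2\ell.$$

Thus $q_\ell<40\kappa N^2m^2$. Every step length is a difference of two elements of some $G_i$, so $\ell$ takes at most $nm^2/2$ values. This proves (9).

Define the *rank* of a run $X$ as $\sum_{j=1}^k\mu(|U_j(X)|)$, where $\mu(0)=0$ and $\mu(M)=1+\lfloor\eta^{-1}\ln M\rfloor$ for $M\ge1$. The function $\mu$ is nondecreasing, and $M'<(1-\eta)M$ implies $\mu(M')\le\mu(M)-1$. Hence a run contained in $X$ that is not rich in $X$ has smaller rank than $X$.

Let $T(p)$ be the largest number of steps in a run of rank at most $p$, and put $T(-1)=0$. Let $X$ have rank at most $p$. A piece with its last step removed either has no steps or is not rich, so it has at most $T(p-1)$ steps. The same holds for the remainder. By (9),

$$T(p)+1\le Q\,\big(T(p-1)+1\big),$$

and therefore $T(p)<Q^{p+1}$. Every run has rank at most $k(1+20\kappa\ln m)$, which gives (8). ■

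**Corollary 1.** For the auxiliary clustering problem, and for the clustering problem with fixed $k$, a local minimizer no worse than a given point can be computed in $(mn)^{O(\log m)}$ operations.

**Proof.** Apply Proposition 3. The auxiliary problem is problem (1) with $k=1$, however many centers were found earlier. ■

In particular, Algorithm 1 can serve as the solver for both subproblems of the incremental scheme in [2]. Every intermediate clustering is then an exact local minimizer.

### 4.2. An Algorithm for Many Clusters

The exponent in (8) grows with $k$, and for large $k$ a recursive method has a better bound. Starting a descent from the best point of a sample is an idea of Aldous [1]. Here the sample is deterministic and is adapted to the gaps of the grid.

Define a binary tree of *cells*, which is not stored explicitly. Each cell is a product of sets of consecutive grid values, and the root is $\mathcal G$. A cell $D$ with more than one point is split into two children at its largest gap, denoted $\operatorname{gap}(D)$. The split is made in one of the $N$ coordinates, with ties broken by a fixed rule. Put $P=Nm^2$. Two properties are needed.

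(A) The values of $F$ on $D$ differ by at most $P\operatorname{gap}(D)$. This holds because $D$ has diameter at most $Nm\operatorname{gap}(D)$.

(B) An elementary move that leaves a child of $D$ has length at least $\operatorname{gap}(D)$. Indeed, its ends lie in different children of some cell $D'\supseteq D$, so its length is $\operatorname{gap}(D')\ge\operatorname{gap}(D)$.

Let $\rho=\lceil\sqrt N\rceil$ and $H=m^\rho$.

**Algorithm 2.** The procedure $\mathrm{Descend}(B,x)$ for a cell $B$ and a point $x\in B$.

1: If $|B|\le H$, return a best point of $B$.

2: Call a cell $D\subseteq B$ *large* if $|D|>|B|/H$, and *small* otherwise. Take one point from each inclusion-minimal large cell. Replace $x$ by the best of these points and $x$.

3: Let $C$ be the largest small cell containing $x$. Set $x:=\mathrm{Descend}(C,x)$.

4: If $x$ has a descending elementary move within $B$, make it and go to Step 3. Otherwise return $x$.

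**Proposition 4.** For any data and any $x^{\rm in}\in\mathbb R^N$, a local minimizer $x$ of problem (1) with $F(x)\le F(x^{\rm in})$ can be computed in $(mnk)^{O(\sqrt{nk})}$ operations.

**Proof.** Move $x^{\rm in}$ to the grid and apply Algorithm 2 with $B=\mathcal G$. We show by induction on $|B|$ that the procedure terminates, does not increase $F$, and returns a point with no descending elementary move within $B$. This is clear if $|B|\le H$.

Let $|B|>H$. Then $B$ is large and single points are small, so $C$ exists in Step 3 and has a large parent $D\subseteq B$. Let $F^*$ be the value of $F$ after Step 2.

By induction, a move made in Step 4 leaves $C$. Call $\ell=\operatorname{gap}(D)$ its *type*. By (B), the move lowers $F$ by at least $\ell$. The large cell $D$ contains a sample point, whose value is at least $F^*$. So, by (A), the move starts at a value in $[F^*-P\ell,F^*]$.

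Hence there are at most $P+1$ moves of each type. There are at most $n(m-1)$ types, so Step 3 is executed at most $nm(P+1)$ times. This completes the induction. By Proposition 1(b), the final output is a local minimizer.

Each recursive call divides the size of the cell by at least $H$, and $|\mathcal G|\le H^\rho$. The total number of calls is therefore $(nm(P+1))^{O(\rho)}$. Within one call, the minimal large cells are disjoint, so there are fewer than $H$ of them. The tree has height less than $Nm$, so there are at most $HNm$ large cells, and depth-first search finds them. Apart from recursion, a call thus costs $H(mN)^{O(1)}$ operations. Multiplying the two bounds proves the claim. ■

## 5. Hardness Results

The class PLS consists of the search problems that reduce to finding a local optimum when an initial solution, the objective and an improving neighbor can all be computed in polynomial time. We use the theorem of Johnson, Papadimitriou and Yannakakis [7] that the following problem, FLIP, is PLS-complete. A Boolean circuit is given, and its $L$ outputs on input $\sigma$ are read as a binary number $\operatorname{val}(\sigma)$, with output $L$ most significant. The task is to find an input whose value cannot be increased by changing one bit.

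Since the data are unweighted, the slopes of $F$ along coordinates are at most $m$ in absolute value. Exponential weights must therefore be expressed by distances. We first prove hardness of a Boolean problem in which each variable meets weights of only one scale, and then realize that problem geometrically.

### 5.1. Graded Quadratic Functions

A function $E(s)=\sum_{e=0}^{e_{\max}}K^eE_e(s)$ of Boolean variables is called *graded* if the following hold.

- Each $E_e$, called *level* $e$, is a multilinear polynomial of degree at most two with integer coefficients.
- The integer $K$ is given in unary and exceeds the sum of the absolute values of all coefficients of all levels.
- Each variable occurs only within six consecutive levels.
- The variables are divided into sides I and II, and each product has one factor from each side.

A *flip minimum* is a point at which no change of a single variable lowers $E$. Write $\nabla_vE$ for the change in $E$ when the variable $v$ goes from $0$ to $1$. By the choice of $K$, the highest level with $\nabla_vE_e\ne0$ determines the sign of $\nabla_vE$. At a flip minimum, a positive sign forces $v=0$ and a negative sign forces $v=1$.

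The simulation of circuits by decreasing weights used below is standard [12]. A related construction, in which only substantial improvements count, was given for congestion games by Skopalik and Vöcking [14]. Our reduction also needs to pass information from low levels to high levels, which is done by chains of registers.

**Proposition 5.** Finding a flip minimum of a graded function is PLS-hard.

**Proof.** Let $\mathcal C$ be an instance of FLIP with fan-in at most two.

*Witnesses.* Let $b\in\{0,1\}^L$, and let $\xi$ assign a bit to every node of $\mathcal C$. Call $\xi$ an *$\ell$-witness* for $b$ if every node is evaluated correctly, output $\ell$ equals $1$, and output $j$ equals $b_j$ for all $j>\ell$. This is a conjunction of some number $C_\ell$ of constraints, each on at most three of the bits $\xi_i$ and $b_j$, $j>\ell$.

A *pattern* $\alpha$ is one of these constraints together with a satisfying assignment of its bits. A pair $(\xi,\omega)$ is *$\ell$-valid* if $\xi$ is an $\ell$-witness for $b$, and $\omega_\alpha=1$ exactly for the patterns that agree with $(\xi,b)$.

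*The decoder.* Let $\mathcal D$ be a polynomial-size circuit with inputs $b,\xi^{(1)},\dots,\xi^{(L)}$ that acts as follows. It takes the least $\ell$ with $b_\ell=1$ and lets $\sigma$ be the input part of $\xi^{(\ell)}$; if $b=0$, it takes $\sigma=0$. It finds a string $\sigma'$ of largest value among $\sigma$ and its neighbors. For every $\ell$, it outputs the node values $\xi'$ of $\mathcal C$ on $\sigma'$, together with the indicators of the patterns that agree with $(\xi',b)$.

We may assume that $\mathcal D$ has layers $0,\dots,D$, with the inputs in layer $0$ and the outputs in layer $D$. Every node outside layer $0$ is a conjunction of two literals from the preceding layer.

*Gates and wires.* A *gate* $v=u\wedge u'$ at level $e$ is a new variable $v$ together with the term $v(3-2u-2u')$ in $E_e$. Here $u$ and $u'$ are literals, and taking $u=u'$ gives a copy of $u$. Every other occurrence of $v$ will be at level $e-1$ or $e-2$. Hence every gate has the correct value at a flip minimum.

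A *wire* is a sequence of copies whose levels drop by one or two at a time. A total drop of $d\ge2$ can be made with either $d$ or $d-1$ copies. So a wire can deliver the value of a gate to any level at least two lower, on either side.

*Registers.* Put $t_\ell=D+5\ell$. For $\ell=1,\dots,L$ and $t=0,\dots,t_\ell$, the register $(\ell,t)$ has its own variables $\xi_i$, $\omega_\alpha$ and $\phi$. It reads input gates $\check\xi_i,\check\omega_\alpha$ at level $t+1$, and gates $\beta_j$, $j>\ell$, at level $t+6$. Let $\mu_\alpha$ be the number of bits in which $\alpha$ disagrees with $(\xi,\beta)$. This is an affine function of $(\xi,\beta)$. The register contributes the following terms.

| Level | Terms |
|---|---|
| $t+5$ | $\sum_\alpha\omega_\alpha\mu_\alpha$ |
| $t+4$ | $\phi\,(2C_\ell-1-2\sum_\alpha\omega_\alpha)$ |
| $t+3$ | the gate $\phi'=\phi$ |
| $t+2$ | the output gates $\hat\xi_i=\xi_i\wedge\phi$ and $\hat\omega_\alpha=\omega_\alpha\wedge\phi'$ |
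| $t$ | $\sum_i\xi_i(1-2\check\xi_i)+\sum_\alpha\omega_\alpha(1-2\check\omega_\alpha)$ |

For $t<t_\ell$, the outputs of register $(\ell,t)$ are the inputs of register $(\ell,t+1)$. Let $b_\ell$ be the gate $\phi'$, and $\xi^{(\ell)}$ the output $\hat\xi$, of the top register $(\ell,t_\ell)$. Each $\beta_j$ is the end of a wire from $b_j$. This is possible because $t+6\le t_j+1$ whenever $t\le t_\ell$ and $j>\ell$.

Build $\mathcal D$ from gates, with layer $q$ at level $D+3-q$. Wires bring $b$ and the $\xi^{(\ell)}$ to layer $0$. Further wires take the outputs of $\mathcal D$ to level $1$, where they are the inputs of the registers $(\ell,0)$.

Put $\omega,\phi',\hat\xi,\check\xi$ on side I and $\xi,\beta,\phi,\hat\omega,\check\omega$ on side II. Alternate the sides of the layers of $\mathcal D$, and choose the lengths of the wires to match. There are polynomially many terms, with polynomially bounded coefficients. Hence $K$ can be chosen polynomially bounded, and $E$ is graded.

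Fix a flip minimum. All gates are correct, so every $\beta_j$ equals $b_j$. Each register $(\ell,t)$ has two properties.

(a) *If $\phi=1$, its output is $\ell$-valid.* Level $t+5$ forces $\omega_\alpha=0$ whenever $\mu_\alpha>0$. So each constraint has at most one pattern with $\omega_\alpha=1$, and such a pattern agrees with $(\xi,b)$. Level $t+4$ then gives $\phi=1$ if and only if $\sum_\alpha\omega_\alpha=C_\ell$. In that case $(\xi,\omega)$ is $\ell$-valid, and the output equals it.

(b) *If its input is $\ell$-valid, then $\phi=1$.* Suppose that $\phi=0$. All outputs vanish, so only levels $t+5$ and $t$ contribute to $\nabla_{\xi_i}E$ and $\nabla_{\omega_\alpha}E$. If $\check\omega_\alpha=0$, then $\nabla_{\omega_\alpha}E>0$ and $\omega_\alpha=0$. Thus every pattern with $\omega_\alpha=1$ agrees with $(\check\xi,b)$. It follows that level $t+5$ does not oppose the choice $\xi_i=\check\xi_i$, while level $t$ strictly favors it. Hence $\xi=\check\xi$. Now $\check\omega_\alpha=1$ implies $\mu_\alpha=0$, so $\nabla_{\omega_\alpha}E<0$ and $\omega_\alpha=1$. Therefore $\sum_\alpha\omega_\alpha=C_\ell$, which forces $\phi=1$, a contradiction.

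Read $b$ as a binary number. By (a), the string $\sigma$ selected by $\mathcal D$ satisfies $\operatorname{val}(\sigma)\ge b$. If $\sigma$ does not solve FLIP, then $\operatorname{val}(\sigma')>b$. Let $\ell$ be the highest position at which these two numbers differ. Then $b_\ell=0$, and the input of register $(\ell,0)$ is $\ell$-valid. Applying (b) and (a) for $t=0,\dots,t_\ell$ gives $b_\ell=1$, a contradiction. Hence $\sigma$ solves FLIP. ■

### 5.2. Clustering in Three Dimensions

**Proposition 6.** For every fixed $n\ge3$, the following search problem is PLS-complete. Given a list $A$ of points of $\mathbb Q^n$, repetitions allowed, and centers $x^{\rm in}\in\mathbb Q^{nk}$, find a local minimizer $x$ of the clustering problem with $F(x)\le F(x^{\rm in})$.

**Proof.** For membership in PLS, take as solutions the grid points with $F(x)\le F(x^{\rm in})$, and use the step of Algorithm 1 as the improving neighbor. For hardness we take $n=3$; for larger $n$ the same proof applies with zero coordinates appended.

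Let $E$ be a graded function of variables $s_1,\dots,s_k$, each of which occurs at some level. Put $w_v=K^{e}$, where $e$ is the lowest level containing $s_v$. Every monomial of $E$ containing $s_v$ has a coefficient that is an integer multiple of $w_v$ and is at most $K^6w_v$ in absolute value. Divide $E$ and all $w_v$ by a common factor so that $\sum_vw_v=1$.

*A continuous extension.* Introduce variables $t_v\in[0,w_v]$, corresponding to $w_vs_v$. Consider a nonzero term $c_{uv}s_us_v$ of $E$, with the indices ordered so that $w_u\ge w_v$. Since $w_u\le|c_{uv}|\le K^6w_v$, the integer $q=w_u/w_v$ is at most $K^6$. Let $\tau=t_v$ if $c_{uv}>0$, and $\tau=w_v-t_v$ otherwise. Define

$$\Psi_{uv}=\sum_{p=0}^{q-1}\big(\min\{t_u,\tau+pw_v\}-\min\{t_u,pw_v\}\big).$$

This sum vanishes if $t_u=0$ or $\tau=0$. It equals $q\tau$ if $t_u=w_u$, and it telescopes to $t_u$ if $\tau=w_v$. Thus $\Psi_{uv}=t_u\tau/w_v$ whenever one of its variables is at an endpoint.

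Consequently, there are polynomially bounded integers $\nu_v$ such that

$$\tilde E(t)=\sum_{uv}\frac{|c_{uv}|}{w_u}\Psi_{uv}+\sum_v\nu_vt_v$$

agrees, up to a constant, with the multilinear function $E(t_1/w_1,\dots,t_k/w_k)$ on all edges of the box $\prod_v[0,w_v]$. Put

$$W(t)=2\tilde E(t)+\sum_vt_v.$$

All slopes of $W$ along coordinates are odd integers, and hence nonzero.

Let $t$ be a local minimizer of $W$ on the box. We show, in order of increasing $w_v$, that each $t_v$ is at an endpoint. A term $\Psi$ is concave in its second variable, and also in its first when $q=1$. When $q>1$, it is linear in its first variable once the second is at an endpoint. So $W$ is concave in $t_v$ when all variables of strictly smaller weight are at endpoints. A concave piecewise affine function with nonzero slopes has no interior local minimum, which completes the induction.

Thus $t_v=w_vs_v$ for a Boolean vector $s$. On the edge of the box through $t$ in direction $v$, the slope of $W$ is $2\nabla_vE/w_v+1$, where $\nabla_vE/w_v$ is an integer. Local minimality gives $\nabla_vE\ge0$ if $s_v=0$, and $\nabla_vE<0$ if $s_v=1$. Hence $s$ is a flip minimum of $E$.

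*The data.* We have $-2\min\{t,\theta\}=|t-\theta|-t-\theta$. On the box, we also have $t_v=|t_v|$ and $-t_v=|t_v-w_v|-w_v$. Therefore $W$ is, up to a constant, a sum of polynomially many terms, say $m_0\ge1$, of the forms

$$|t_v-\theta|\quad(0\le\theta\le w_v)\qquad\text{and}\qquad\min\{\alpha t_i,\ \beta t_j+\theta\}. \tag{10}$$

In the second form, $i$ is on side I, $j$ is on side II, $\alpha,\beta\in\{-1,1\}$ and $|\theta|\le1$.

Let $R=100k$. Associate with each variable a segment $S_v=\{p_v(t_v):0\le t_v\le w_v\}$, where

$$p_i(t_i)=(10i+t_i,\,0,\,0)\ \text{ on side I},\qquad p_j(t_j)=(0,\,10j+t_j,\,R)\ \text{ on side II}.$$

For each term of the first form in (10), take the data point $p_v(\theta)$. For each term of the second form, take

$$a=(10i-\alpha,\ 10j-\beta,\ h),\qquad h=\tfrac12(R+10i-10j-\alpha+\beta-\theta)\in(0,R).$$

Finally, add $M=2Rm_0$ copies of each endpoint of each segment, and call these points *anchors*. The list has polynomial size. Let $x^{\rm in}=(p_1(0),\dots,p_k(0))$.

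Suppose that $x^v=p_v(t_v)$ for all $v$. The anchors then contribute a constant to $F$, and $p_v(\theta)$ contributes $|t_v-\theta|$. For the point $a$ above, with $d=1+10j-\beta+h$,

$$\|x^i-a\|=d+\alpha t_i,\qquad\|x^j-a\|=d+\beta t_j+\theta.$$

Any other center on side I is farther from $a$ than $x^i$ is, since its first coordinate differs from $a_1$ by at least $8$, while $|x^i_1-a_1|\le2$. The same holds on side II with the second coordinate. Hence $F=W+\text{const}$ on $\prod_vS_v$.

*Location of the centers.* The anchors contribute at most $M\sum_vw_v=M$ to $F(x^{\rm in})$, and every other point contributes at most $2R$. So $F(x^{\rm in})\le2M$.

Let $x$ be a local minimizer with $F(x)\le F(x^{\rm in})$. Since $p_v(0)$ occurs at least $M$ times, some center lies within distance $2$ of it. These $k$ points are at least $10$ apart, so after renumbering, $\|x^v-p_v(0)\|\le2$ for all $v$. Then $x^v$ is the unique nearest center for the anchors of $S_v$, and they contribute $M(w_v+2\operatorname{dist}(x^v,S_v))$.

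If $x^v\notin S_v$, moving $x^v$ toward the nearest point of $S_v$ lowers this contribution at rate $2M$. It raises the rest of $F$ at rate at most $m_0<2M$, which contradicts local minimality. Hence $x\in\prod_vS_v$. So $x$ yields a local minimizer of $W$ on the box, and thus a flip minimum of $E$. Proposition 5 completes the proof. ■

In particular, for unrestricted $k$ this problem cannot be solved in polynomial, or quasi-polynomial, time unless the same is true of every problem in PLS.

## 6. Conclusion

Exact local minimizers of the unweighted clustering and auxiliary clustering problems with the $L_1$-norm can be computed from any starting point, with operation counts independent of the precision of the data. This answers the question on inf-stationary points raised in [2]. The count is quasi-polynomial for fixed $k$, although global minimization is NP-hard for $k=2$. For general $k$ it is $(mnk)^{O(\sqrt{nk})}$, and finding a local minimizer no worse than a given point is PLS-complete from dimension three on.

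These are worst-case results. They do not compare the local minimum found with the global one, and no numerical evaluation was made. It remains open whether polynomial time is possible for fixed $k$, and whether Proposition 6 holds in the plane.
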